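# A Simple Proof of the Normal Limit for the Peng–Yao Estimator of a Conditional Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng and Yao estimate a heavy-tailed conditional mean by a local trimmed mean plus two Pareto tail corrections. They derive a normal limit from weighted Gaussian approximations to the empirical and quantile processes. We keep their assumptions: independent data, Pareto-type conditional tails with index above one, and their smoothness and rate conditions. A counting inequality and Chebyshev's inequality show that the estimator is asymptotically an average of independent variables, centered at the mean over the smoothing window. Lyapunov's theorem then gives the normal limit for finite and infinite variance at once, and the Brownian bridge expansion follows as a consequence. Centering at the conditional mean itself is valid exactly when a design bias term is negligible. This holds for a Lipschitz design density, but can fail for a merely continuous one, a case overlooked in the original statement.

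**Key words and phrases:** Conditional mean, heavy tail, Hill estimator, linear representation, Winsorization

## 1 Introduction

For a distribution with Pareto-type tails, the sample mean ceases to be asymptotically normal once the tail index falls below two. Peng (2001) restored a normal limit by replacing the extreme observations with the integral of a fitted Pareto tail. Related estimators were studied by Johansson (2003), Necir, Rassoul and Zitikis (2010), and Brahimi, Meraghni, Necir and Yahia (2013). Peng and Yao (2017) carried the construction over to regression in the following setting.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Write $F(y|x)=P(Y\le y|X=x)$ and $m(x)=E(Y|X=x)$. Fix a point $x_0$ and a bandwidth $h=h(n)$. Assume that there are positive functions $c_1,c_2,d,\beta$, a function $\alpha>1$ and a constant $y_0\ge1$ such that

$$
|1-F(y|x)-c_1(x)y^{-\alpha(x)}|+|F(-y|x)-c_2(x)y^{-\alpha(x)}|\le d(x)y^{-\alpha(x)-\beta(x)} \tag{1}
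$$

for $y\ge y_0$ and $|x-x_0|\le h$.

Theorem 1 of Peng and Yao gives a Brownian bridge expansion and a normal limit for their estimator of $m(x_0)$. Their proof, the only one we know of, splits the error into fifteen terms. Six are negligible, and nine are evaluated through the weighted approximations of Csörgő, Csörgő, Horváth and Mason (1986) for both the empirical and the quantile process. Four of these nine then cancel.

This paper gives a direct proof. A sum over the $k$ smallest observations differs little from a sum over the observations below a fixed threshold. Applying this one fact to the trimmed mean and to the Hill estimators turns the whole estimator into a single average of independent variables, and Lyapunov's theorem gives the limit. No approximation of a stochastic process is needed for this. Brownian bridges enter only afterwards, to restate the result in its original form.

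The devices we combine are not new. Comparing a trimmed sum with a Winsorized sum is a standard idea, and Lemma 3(i) below is the inequality used for it by Gribkova and Helmers (2014) and Gribkova (2016, Lemma 2.1 and (3.9)). The reduction of the Hill estimator to a fixed threshold goes back to Hsing (1991); see Daouia, Hachem and Stupfler (2026) for a recent general theory. Lemma 3(ii) adapts Ghosh's (1971) proof of the Bahadur representation. Hill (2015) and Chaudhuri and Hill (2024) use fixed thresholds to analyze other bias-corrected trimmed means. Our contribution is a short and complete argument for the Peng–Yao estimator, together with the exact condition under which it can be centered at $m(x_0)$.

Section 2 states the result and Section 3 proves it.

## 2 Main Results

Let $\bar Y_1,\dots,\bar Y_N$ be the responses with $|X_i-x_0|\le h$, and let $\bar Y_{N,1}\le\dots\le\bar Y_{N,N}$ be their order statistics. For an integer $k=k(n)$ put $s=k/N$. With $\log^+y=\log(y\vee1)$, the estimators of Hill (1975) for the two tails are given by

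$$
\frac1{\hat\alpha_1}=\frac1k\sum_{i=1}^k\log^+(-\bar Y_{N,i})-\log^+(-\bar Y_{N,k}),\qquad
\frac1{\hat\alpha_2}=\frac1k\sum_{i=1}^k\log^+\bar Y_{N,N-i+1}-\log^+\bar Y_{N,N-k+1}.
$$

The Peng–Yao estimator is $\hat m(x_0)=\hat m_1+\hat m_2+\hat m_3$, where

$$
\hat m_1=\frac{s\bar Y_{N,k}}{1-1/\hat\alpha_1},\qquad
\hat m_2=\frac1N\sum_{i=k+1}^{N-k}\bar Y_{N,i},\qquad
\hat m_3=\frac{s\bar Y_{N,N-k+1}}{1-1/\hat\alpha_2}.
$$

Let $(\bar X,\bar Y)$ have the law of $(X,Y)$ given $|X-x_0|\le h$. Let $H$ be the distribution function of $\bar Y$ and $Q=H^-$ its left-continuous inverse. Define

$$
m_h=E\bar Y=\int_0^1Q(u)\,du,\qquad
\sigma^2(t)=\int_t^{1-t}\!\!\int_t^{1-t}(u\wedge v-uv)\,dQ(u)\,dQ(v),
$$

where integrals against $dQ$ include the left endpoint and exclude the right one. Write $\sigma=\sigma(s)$, $N_0=[nh]$, $\alpha_0=\alpha(x_0)$ and $\beta_0=\beta(x_0)$. Besides (1), the assumptions of Peng and Yao are:

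- A1) $X$ has a density $f_1$ that is continuous and positive at $x_0$;
- A2) at $x_0$, the functions $c_1,c_2,\alpha$ are twice continuously differentiable and $d,\beta$ are continuously differentiable;
- A3) $m$ is twice continuously differentiable at $x_0$;

and, as $n\to\infty$,

$$
k\to\infty,\quad \frac k{N_0}\to0,\quad \sqrt k\,h^2\log^2N_0\to0,\quad k=o\big(N_0^{2\beta_0/(\alpha_0+2\beta_0)}\big),\quad \frac{\sqrt{N_0}\,h^2}{\sigma(k/N_0)}\to0. \tag{2}
$$

We may write $\bar Y_i=Q(U_i)$, where $U,U_1,U_2,\dots$ are independent, uniform on $(0,1)$, and independent of $N$. For continuous $H$ this means $U_i=H(\bar Y_i)$. Let $U_{N,i}$ be the order statistics of $U_1,\dots,U_N$, and put

$$
S_N(g)=\frac1N\sum_{i=1}^Ng(U_i)-Eg(U).
$$

The contribution of one observation to the estimator will turn out to be

$$
\psi(u)=W(u)+Q(s)\,\phi\Big(\frac us\Big)+Q(1-s)\,\phi\Big(\frac{1-u}s\Big),
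$$

where

$$
W(u)=Q\big((u\vee s)\wedge(1-s)\big),\qquad \phi(t)=\frac{\alpha_0\log(1/t)-1}{(\alpha_0-1)^2}\,I(t\le1).
$$

Thus $\psi$ is the Winsorized observation plus a logarithmic correction in each tail.

To state the bridge expansion, let $e_N(u)=N^{-1/2}\sum_{i=1}^N\{I(U_i\le u)-u\}$. Given $N$, let $B_N$ be any Brownian bridges such that, for some $\nu\in(0,1/4)$,

$$
\sup_{U_{N,1}\le u<U_{N,N}}\frac{N^\nu|e_N(u)-B_N(u)|}{\{u(1-u)\}^{1/2-\nu}}=O_p(1). \tag{3}
$$

The bridges in Peng and Yao's theorem, constructed by Csörgő, Csörgő, Horváth and Mason (1986), have this property. Finally, put

$$
T(f)=\frac1{\sqrt s}\left[\frac{\alpha_0}{(\alpha_0-1)^2}\int_0^1\Big\{\frac{f(st)}t-f(s)\Big\}dt+\frac{f(s)}{\alpha_0-1}\right],
$$

$$
\Delta_j=\left\{\frac{(2-\alpha_0)^+\,c_j^{2/\alpha_0}(x_0)}{2\big(c_1^{2/\alpha_0}(x_0)+c_2^{2/\alpha_0}(x_0)\big)}\right\}^{1/2},\qquad j=1,2.
$$

**Theorem 1.** *Assume (1), (2) and A1)–A3).*

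*(i) As $n\to\infty$,*

$$
\frac{\sqrt N}\sigma\{\hat m(x_0)-m_h\}=\frac{\sqrt N}\sigma S_N(\psi)+o_p(1), \tag{4}
$$

$$
\frac{\sqrt N}\sigma\{\hat m(x_0)-m_h\}\xrightarrow{d}N\Big(0,\ 1+\Big\{\frac{(2-\alpha_0)(2\alpha_0^2-2\alpha_0+1)}{2(\alpha_0-1)^4}+\frac{2-\alpha_0}{\alpha_0-1}\Big\}I(\alpha_0<2)\Big), \tag{5}
$$

*and, for any bridges satisfying (3),*

$$
\frac{\sqrt N}\sigma\{\hat m(x_0)-m_h\}=-\Delta_2T(B_N)-\Delta_1T\big(B_N(1-\cdot)\big)-\frac1\sigma\int_s^{1-s}B_N\,dQ+o_p(1). \tag{6}
$$

*(ii) Put $\tau_h=E(\bar X-x_0)$. Then (4)–(6) hold with $m(x_0)$ in place of $m_h$ if and only if*

$$
\frac{\sqrt{N_0}}{\sigma(k/N_0)}\,m'(x_0)\,\tau_h\to0. \tag{7}
$$

*In particular, they do so when $f_1$ is Lipschitz at $x_0$ or $m'(x_0)=0$.*

**Remark 1.** Theorem 1 of Peng and Yao asserts (5) and (6) with centering $m(x_0)$. By part (ii), we prove that assertion in every case in which it is true. Their display (16) takes $m_h-m(x_0)$ to be $O(h^2)$, which would imply (7), but continuity of $f_1$ gives only $o(h)$.

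Condition (7) can indeed fail. Take $x_0=0$ and $f_1(x)=\{1+\operatorname{sgn}(x)\sqrt{|x|}\}/2$ on $(-1,1)$. Let $Y=X+\epsilon$, where $\epsilon$ is an independent $t_3$ variable, and let $h=n^{-1/4}$ and $k=[\log n]$. Then (1), (2) and A1)–A3) hold with $\alpha\equiv3$ and $\beta\equiv1$. Here $\tau_h=2h^{3/2}/5$, $N/N_0\xrightarrow{p}1$ and $\sigma^2\xrightarrow{p}3$. Hence the limit under centering at $m(0)$ is $N(2/(5\sqrt3),1)$ rather than $N(0,1)$.

**Remark 2.** Property (3) is used only for (6), where it specifies what $B_N$ is. From A2) we use only that $c_1,c_2,d$ are continuous and $\alpha,\beta$ are Lipschitz at $x_0$.

## 3 Proofs

By A1), the binomial count $N$ satisfies $N/N_0\xrightarrow{p}2f_1(x_0)$. Conditioning on $N$, it suffices to prove part (i) for an arbitrary nonrandom sequence $N\asymp N_0$. We fix such a sequence until the proof of part (ii). Then (2) gives

$$
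s\to0,\qquad h^2\log^2N+s^{\beta_0/\alpha_0}=o(k^{-1/2}). \tag{8}
$$

By (1), $E|\bar Y|^p=O(1)$ for each fixed $p\in(1,\alpha_0)$.

The first lemma says that $Q$ is almost exactly a power in each tail. Choosing the exponent as a window average removes the first order error.

**Lemma 1.** *We have $Q(s)\sim-\{c_2(x_0)/s\}^{1/\alpha_0}$ and $Q(1-s)\sim\{c_1(x_0)/s\}^{1/\alpha_0}$. There is a sequence $\gamma\to1/\alpha_0$ such that, for each fixed $L\ge2$ and uniformly in $N^{-L}\le u\le Ls$,*

$$
Q(u)=Q(s)\Big(\frac us\Big)^{-\gamma}\{1+o(k^{-1/2})\},\qquad
\int_0^sQ(v)\,dv=\frac{sQ(s)}{1-\gamma}\{1+o(k^{-1/2})\}. \tag{9}
$$

*The function $Q(1-\cdot)$ also satisfies (9), with its own sequence $\gamma\to1/\alpha_0$.*

*Proof.* Put $c=Ec_2(\bar X)$ and $1/\gamma=E\{c_2(\bar X)\alpha(\bar X)\}/c=\alpha_0+O(h)$. Then $\delta=\alpha(\bar X)-1/\gamma$ is uniformly $O(h)$, and $E\{c_2(\bar X)\delta\}=0$. For $y_0\le y\le N^L$ we have $y^{O(h)}=1+o(1)$ and $y^{-\delta}=1-\delta\log y+O(h^2\log^2N)$. Averaging (1) over $\bar X$ therefore gives, uniformly in this range,

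$$
H(-y)=cy^{-1/\gamma}\{1+O(h^2\log^2N+y^{-\beta_0})\}. \tag{10}
$$

Fix $\varepsilon>0$ and take $y_\pm=(c/u)^\gamma(1\pm\varepsilon/\sqrt k)$. These points lie in the range of (10), and by (8) the error term there is $o(k^{-1/2})$. So for large $n$ and all $u\in[N^{-L},Ls]$ we have $H(-y_+)<u<H(-y_-)$, whence $-y_+\le Q(u)\le-y_-$. Thus

$$
Q(u)=-(c/u)^\gamma\{1+o(k^{-1/2})\},
$$

which gives the pointwise claims.

For the integral, note that $Q(u)$ and $(c/u)^\gamma$ are bounded in $L^p(0,1)$ for $1<p<\alpha_0$. By Hölder's inequality, their integrals over $(0,N^{-L})$ are $o(1/N)$ if $L$ is large. This is negligible because $s|Q(s)|/\sqrt k\ge1/N$, so we may integrate the last display. The upper tail is treated in the same way, with $c_1$ and $1-H(y)$. □

Next we identify the scale. Since

$$
W(u)=Q(1-s)-\int_s^{1-s}I(u\le v)\,dQ(v), \tag{11}
$$

we have $\sigma^2=\operatorname{Var}W(U)$. The mean $w=EW(U)$ satisfies $|w|\le E|\bar Y|=O(1)$.

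**Lemma 2.** *We have $\sqrt s\,Q(s)/\sigma\to-\Delta_2$ and $\sqrt s\,Q(1-s)/\sigma\to\Delta_1$. In particular, $b=Q(1-s)-Q(s)$ satisfies $\sqrt s\,b=O(\sigma)$.*

*Proof.* With $a=-Q(s)$,

$$
\frac{E\{(w-W(U))^+\}^2}{sa^2}=\int_0^{1+w/a}2t\,\frac{H(w-at)}s\,dt.
$$

By (10), $H(w-at)/s\to t^{-\alpha_0}$ for each $t>0$. Also $H(w-y)=O(y^{-\alpha_0})$ uniformly in $0<y\le2a$: this is trivial for bounded $y$ and follows from (10) otherwise. Hence the integrand is $O(t^{1-\alpha_0})$. The integral tends to $2/(2-\alpha_0)$ by dominated convergence if $\alpha_0<2$, and to infinity by Fatou's lemma if $\alpha_0\ge2$. The same holds in the upper tail, so

$$
\frac{s\{Q^2(s)+Q^2(1-s)\}}{\sigma^2}\to\frac{(2-\alpha_0)^+}2. \tag{12}
$$

It remains to note that $Q(1-s)/a\to\{c_1(x_0)/c_2(x_0)\}^{1/\alpha_0}$ by Lemma 1. □

The last lemma replaces the random threshold $U_{N,k}$ by $s$. Put $K=\sum_{i=1}^NI(U_i\le s)$ and $A=K/k-1$, so that $EA=0$ and $EA^2\le1/k$.

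**Lemma 3.** *(i) If $g$ is monotone and $g(s)=0$, then*

$$
\Big|\sum_{i=1}^kg(U_{N,i})-\sum_{i=1}^Ng(U_i)I(U_i\le s)\Big|\le|K-k|\,|g(U_{N,k})|.
$$

*(ii) $U_{N,k}/s=1-A+o_p(k^{-1/2})$.*

*Proof.* (i) The second sum equals $\sum_{i\le K}g(U_{N,i})$. The $|K-k|$ order statistics that occur in only one of the sums all lie between $s$ and $U_{N,k}$.

(ii) For fixed $t$, the number of $U_i$ between $s$ and $s(1+t/\sqrt k)$ is binomial with mean $|t|\sqrt k$, so its variance is $o(k)$. With $Z=-\sqrt kA$, Chebyshev's inequality gives

$$
\#\{i:U_i\le s(1+t/\sqrt k)\}=k+\sqrt k\,\{t-Z+o_p(1)\}.
$$

Fix $\varepsilon,M>0$ and apply this to the finitely many $t\in\varepsilon\mathbb Z$ with $|t|\le M+2\varepsilon$. With probability at least $1-M^{-2}-o(1)$, we have $|Z|\le M$ and all the $o_p(1)$ terms are below $\varepsilon$ in absolute value. The count is then less than $k$ at a grid point in $[Z-2\varepsilon,Z-\varepsilon]$ and greater than $k$ at one in $[Z+\varepsilon,Z+2\varepsilon]$. Hence $|\sqrt k(U_{N,k}/s-1)-Z|\le2\varepsilon$. □

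**Proof of Theorem 1(i).**

*The linear representation.* Put $\Lambda=k^{-1}\sum_{i=1}^N\log^+(s/U_i)-1$, so that $E\Lambda=0$ and $E\Lambda^2\le2/k$. With probability tending to one, $N^{-2}\le U_{N,1}\le U_{N,k}\le2s$. On this event, for large $n$, the $k$ smallest observations are below $-1$ and (9) applies to them. Lemma 3, with $g(u)=\log(s/u)$ in part (i), gives

$$
\bar Y_{N,k}=Q(s)\{1+\gamma A+o_p(k^{-1/2})\}, \tag{13}
$$

$$
\frac1{\hat\alpha_1}=\frac\gamma k\sum_{i=1}^k\log\frac s{U_{N,i}}+\gamma\log\frac{U_{N,k}}s+o_p(k^{-1/2})=\gamma(1+\Lambda-A)+o_p(k^{-1/2}).
$$

Insert these into $\hat m_1$, expand to first order, and subtract the integral in (9):

$$
\hat m_1-\int_0^sQ=sQ(s)\Big\{\frac{\gamma\Lambda-\gamma^2A}{(1-\gamma)^2}+o_p(k^{-1/2})\Big\}
=Q(s)\,S_N\big(\phi(\cdot/s)\big)+o_p\Big(\frac\sigma{\sqrt N}\Big). \tag{14}
$$

The last step uses $\gamma\to1/\alpha_0$ and Lemma 2. The same argument for the variables $1-U_i$ gives

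$$
\hat m_3-\int_{1-s}^1Q=Q(1-s)\,S_N\big(\phi((1-\cdot)/s)\big)+o_p\Big(\frac\sigma{\sqrt N}\Big). \tag{15}
$$

For the middle part, write

$$
N\hat m_2+kQ(s)+kQ(1-s)=\sum_{i=1}^NQ(U_i)-\sum_{i\le k}\{Q(U_{N,i})-Q(s)\}-\sum_{i>N-k}\{Q(U_{N,i})-Q(1-s)\}.
$$

If the last two sums are taken instead over $U_{N,i}\le s$ and $U_{N,i}\ge1-s$, the right side becomes $\sum_iW(U_i)$. By Lemma 3(i), (13) and their upper tail versions, this changes it by $O_p(\sqrt k)\,O_p(b/\sqrt k)=O_p(b)$. Since $w=\int_s^{1-s}Q+sQ(s)+sQ(1-s)$, we obtain

$$
\hat m_2-\int_s^{1-s}Q=S_N(W)+O_p(b/N). \tag{16}
$$

By Lemma 2, $b/N=O(\sigma/\sqrt{Nk})$. Adding (14)–(16) proves (4).

*The normal limit.* The correction $R=\psi-W$ vanishes on $(s,1-s)$, while $W$ is constant on each of the two remaining intervals. Also $E|R(U)|^j=O(sb^j)$ for $j=1,2,3$. Therefore

$$
\operatorname{Var}\psi(U)=\sigma^2+s\{Q^2(s)+Q^2(1-s)\}\int_0^1(\phi^2+2\phi)+O(sb+s^2b^2).
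$$

The remainder is $o(sb^2)=o(\sigma^2)$, and

$$
\int_0^1\phi=\frac1{\alpha_0-1},\qquad\int_0^1\phi^2=\frac{2\alpha_0^2-2\alpha_0+1}{(\alpha_0-1)^4}.
$$

By (12), $\operatorname{Var}\psi(U)/\sigma^2$ tends to the variance in (5). Since $|W-w|\le b$,

$$
\frac{E|\psi(U)-E\psi(U)|^3}{\sigma^3\sqrt N}=O\Big(\frac{b\sigma^2+sb^3}{\sigma^3\sqrt N}\Big)=O(k^{-1/2}).
$$

Lyapunov's theorem and (4) now give (5).

*The bridge form.* Direct integration gives $\phi(u/s)=\sqrt s\,T(I(u\le\cdot))$. Together with (11), this shows that almost surely

$$
\frac{\sqrt N}\sigma S_N(\psi)=\frac{\sqrt s\,Q(s)}\sigma T(e_N)-\frac{\sqrt s\,Q(1-s)}\sigma T\big(e_N(1-\cdot)\big)-\frac1\sigma\int_s^{1-s}e_N\,dQ.
$$

Both values of $T$ are centered with variance at most $\int_0^1\phi^2$. By Lemma 2, this is the right side of (6) with $e_N$ in place of $B_N$. It remains to show that $D=e_N-B_N$ contributes $o_p(1)$.

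Put $r(u)=u\wedge(1-u)$. With probability tending to one, the range in (3) contains all $u$ with $r(u)\ge s/\sqrt k$. Uniformly in these $u$,

$$
|D(u)|\le O_p(N^{-\nu})\,r(u)^{1/2-\nu}.
$$

For the other $u$ we use $E|D(u)|\le2r(u)^{1/2}$. Splitting the integral in $T$ at $t=k^{-1/2}$ shows that $T(D)$ and $T(D(1-\cdot))$ are $O_p(k^{-\nu}+k^{-1/4})$.

For $s\le u\le1-s$, each of the events $W(U)\le Q(u)$ and $W(U)\ge Q(u)$ has probability at least $r(u)$. Chebyshev's inequality thus gives $|Q(u)-w|\le\sigma r(u)^{-1/2}$. Integrating by parts,

$$
\int_s^{1-s}r^{1/2-\nu}\,d(Q-w)\le2\sigma s^{-\nu}+2\sigma\int_s^{1/2}u^{-1-\nu}\,du=O(\sigma s^{-\nu}).
$$

Hence $\sigma^{-1}\int_s^{1-s}|D|\,dQ=O_p(k^{-\nu})$, and (6) follows. □

**Proof of Theorem 1(ii).** For nonrandom $N\asymp N_0$, the functions $W$ at the levels $k/N$ and $k/N_0$ differ by $O(b)$, and only on a set of measure $O(s)$. So $|\sigma(k/N)-\sigma(k/N_0)|=O(\sqrt s\,b)$. Lemma 2, applied to both $N$ and $N_0$, then gives $\sigma(k/N)\asymp\sigma(k/N_0)$.

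Consequently, for the random $N$, the ratio of $\sqrt N/\sigma$ to $\sqrt{N_0}/\sigma(k/N_0)$ lies between two positive constants with probability tending to one. By A3),

$$
m_h=Em(\bar X)=m(x_0)+m'(x_0)\tau_h+O(h^2),
$$

and the last condition in (2) makes the $O(h^2)$ term negligible. If (7) holds, the change of centering is therefore $o_p(\sigma/\sqrt N)$. If (7) fails, then along a subsequence the normalized change has a fixed sign and stays away from zero, with probability tending to one. In view of (5), a centered normal limit is then impossible.

Finally,

$$
\tau_h=\frac{\int_{-h}^hz\{f_1(x_0+z)-f_1(x_0)\}\,dz}{P(|X-x_0|\le h)}.
$$

This is $O(h^2)$ when $f_1$ is Lipschitz at $x_0$, and then (7) follows from (2). □
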